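# Sharpe Ratio Bounds for the Slope of Pricing Kernels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The logarithmic slope of the pricing kernel is commonly read as risk aversion, yet the classical variance and entropy bounds do not restrict it. We show that a restriction appears once options of a fixed maturity trade on overlapping dates. We assume that the stochastic discount factor has finite entropy and that the log index contains a Brownian component that is risk-neutrally independent of all other factors. This permits jumps and stochastic volatility with a positive floor. In a weighted root mean square over dates and returns, implied risk aversion then differs from expected instantaneous risk aversion by at most a multiple of the square root of the slack in the entropy bound, up to a logarithm that cannot be removed. Under Black–Scholes option prices the weight and the logarithm disappear, and the best constant is $\sqrt3$. For such prices we also prove a converse. On a compact interval, a positive continuous curve satisfying a mass constraint is the empirical pricing kernel of a market with time-invariant return distribution and finite Sharpe ratio if and only if its implied risk aversion is square integrable. (*JEL*: C14, G12, G13)

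KEYWORDS: empirical pricing kernel, implied risk aversion, entropy bound, Fisher information, confidence band

---

Option prices are among the few sources of information on how investors value risk state by state. Following Aït-Sahalia and Lo (2000) and Jackwerth (2000), one divides the state price density (SPD) by the historical density (HD) of returns. The negative logarithmic slope of this empirical pricing kernel (EPK) is interpreted as risk aversion, and it is often found to be negative over part of its range. Härdle, Okhrin, and Wang (2015) construct uniform confidence bands for the EPK and display a hump that recurs across dates and maturities. Beare and Schmidt (2016) test monotonicity formally, while Linn, Shive, and Shumway (2018) and Dalderop and Linton (2026) address conditioning information.

Two questions lie behind this work. The first is whether the slope measures risk aversion at all. It does when the discount factor depends only on the terminal index level, as in He and Leland (1993). State dependence and priced variance risk break this link, see Chabi-Yo, Garcia, and Renault (2008) and Christoffersen, Heston, and Jacobs (2013). One would like to know by how much they can break it.

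The second question is which curves can be pricing kernels. Any confidence band needs an answer in order to control its bias. Härdle, Okhrin, and Wang (2015), for instance, assume three derivatives of the HD.

The established restrictions on discount factors answer neither question. The variance bound of Hansen and Jagannathan (1991) involves only the distribution of the kernel, and so do the entropy bounds of Bansal and Lehmann (1997), Alvarez and Jermann (2005), and Backus, Chernov, and Zin (2014). They are unchanged if the values of the kernel are rearranged across returns. On a single date this is unavoidable, since the kernel may then be arbitrarily rough.

Kernels on neighboring dates, however, price almost the same shocks. In markets with an independent Brownian component and finite entropy, we show that this overlap forces the kernel to have one derivative on almost every date. It also ties that derivative to the instantaneous price of risk (Theorem 1). For Black–Scholes (BS) option prices we show that one square integrable derivative is exactly what a finite Sharpe ratio requires of the EPK on a compact interval (Theorem 2). For the same prices we compute the minimal Sharpe ratio of each shape, to first order in the risk premium (Theorem 3).

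The closest mathematical results are due to Föllmer (1985, 1986). He showed by time reversal that finite entropy controls Fisher information integrated over all horizons from a fixed starting date; see also Bogachev and Röckner (1995) and Cattiaux et al. (2023). Our Lemma 1 is a weak, conditional form of his estimate, proved by the forward–backward device of Lyons and Zheng (1988). To our knowledge, the sharp comparison at a fixed maturity and the converse are new.

Section 1 introduces the market and the quantities to be compared. Section 2 states the results, including an application to confidence bands. Section 3 shows that the bounds are tight, and Section 4 concludes. The Appendix holds the formal assumptions and the proofs.

## 1 PRICING KERNELS ON OVERLAPPING DATES

Let $\mathcal F_t$ be the investors' information, $\mathbb P$ the physical measure with expectation $\mathsf E$, and $\mathbb Q$ the risk-neutral measure. Write $L_t=d\mathbb P/d\mathbb Q$ on $\mathcal F_t$, so that $1/L_t$ is the stochastic discount factor net of deterministic interest. Assumption (A1) says that the log index is

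$$X_t=\sigma W_t+J_t, \tag{1}$$

where $\sigma>0$ is constant and $W$ is a $\mathbb Q$-Brownian motion independent, under $\mathbb Q$, of $J$ and of all other factors. Assumption (A2) says that $H(t)\stackrel{\rm def}=\mathsf E\log L_t$ is finite. No Markov or stationarity property is needed. Some results also use (A3), which says that $J$ is deterministic and linear, so that options have BS prices. Even then the physical drift may depend on the past in any way.

The process $J$ may contain jumps, stochastic volatility and leverage. It suffices that the volatility of the index-specific shock is at least $\sigma$, as explained in the Appendix.

### 1.1 Two Measures of Risk Aversion

Fix a maturity $\tau$ and put $Y_t=X_{t+\tau}-X_t$. Let $p_t$ and $q_t$ be the densities of $Y_t$ given $\mathcal F_t$ under $\mathbb P$ and $\mathbb Q$. By (1), $q_t$ is smooth and positive. The pricing kernel and the *implied relative risk aversion* are

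$$\mathcal K_t=\frac{q_t}{p_t},\qquad \gamma_t=-\frac{\mathcal K_t'}{\mathcal K_t}=\frac{p_t'}{p_t}-\frac{q_t'}{q_t}.$$

The existence of $p_t'$ is part of what we prove.

By Girsanov's theorem, $W_t-\int_0^t\theta_u\,du$ is a $\mathbb P$-Brownian motion for a predictable price of risk $\theta$, and

$$\mathsf E\int_0^t\theta_u^2\,du\le 2H(t). \tag{2}$$

The premium per unit of variance on the shock $\sigma\,dW$ is $\theta/\sigma$. We call it the *instantaneous risk aversion*. If the discount factor is $e^{-\gamma_0X_t}$ times a function of the other factors, it equals $\gamma_0$. Its expected value at expiry, given the return, is

$$\gamma_t^*(y)\stackrel{\rm def}=\mathsf E[\theta_{t+\tau}/\sigma\mid\mathcal F_t,Y_t=y].$$

We compare $\gamma$ and $\gamma^*$ over the dates $0\le t\le T$ in the norms

$$\|f\|^2=\frac1T\int_0^T\mathsf E\int f_t^2\,p_t\,dy\,dt,\qquad \|f\|_\wedge^2=\frac1T\int_0^T\mathsf E\int f_t^2\min(p_t,q_t)\,dy\,dt.$$

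### 1.2 The Growth Gap

Among all payoffs at $t+\tau$ with unit forward price, $\Lambda_t=L_{t+\tau}/L_t$ has the largest expected logarithm. Among static portfolios of European options the best payoff is $1/\mathcal K_t(Y_t)$. The *growth gap*

$$G_t\stackrel{\rm def}=\mathsf E\log\Lambda_t-\mathsf E\log\{1/\mathcal K_t(Y_t)\}$$

is the loss from being confined to such portfolios. The entropy bound for option returns is the statement $G_t\ge0$. Define

$$\bar G=\frac1T\int_0^{T+\tau}G_t\,dt,\qquad \delta^2=\frac{2\bar G}{\tau},\qquad \vartheta^2=\frac{2H(T+2\tau)}{T}.$$

In a market driven by Brownian motions, $\vartheta^2$ is the mean squared maximal instantaneous Sharpe ratio, multiplied by the boundary factor $1+2\tau/T$. We call $\vartheta$ the Sharpe ratio in general.

Let $H_{\mathcal K}=T^{-1}\int_0^T\mathsf E\log\{1/\mathcal K_t(Y_t)\}dt$. The integrand is a relative entropy and hence nonnegative. Since $\mathsf E\log\Lambda_t=H(t+\tau)-H(t)$ and $H$ is nonnegative and increasing,

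$$\delta^2\le\vartheta^2-2H_{\mathcal K}/\tau . \tag{3}$$

**Remark** The slope cannot be bounded on one given date. Under (A3), take any positive measurable $\mathcal K$ such that $q_0/\mathcal K$ is a density with finite entropy relative to $q_0$. Then $L_t=\mathsf E^{\mathbb Q}[1/\mathcal K(Y_0)\mid\mathcal F_t]$ satisfies (A2) and gives $\mathcal K_0=\mathcal K$.

## 2 BOUNDS FOR IMPLIED RISK AVERSION

We begin with an approximate integration by parts under $\mathbb P$. It concerns one starting date and all horizons up to $\tau$.

**Lemma 1:** *Assume (A1)–(A2) and fix $r\ge0$. Let $g(u,x)$, $r\le u\le r+\tau$, be a jointly measurable, $\mathcal F_r$-measurable random function, uniformly bounded together with its first two $x$-derivatives. With $g$ and $\partial_xg$ evaluated at $(u,X_u)$,*

$$\left|\mathsf E\int_r^{r+\tau}\Big(\theta_ug+\sigma\,\partial_xg-\frac{W_u-W_r}{u-r}\,g\Big)du\right|^2\le 2G_r\;\mathsf E\int_r^{r+\tau}g^2\,du .$$

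A payoff chosen at date $t$ is known at every date $r\in[t,t+\tau]$. We may therefore apply Lemma 1 from each of these dates and average. This isolates the single maturity $\tau$ and gives the main result.

**Theorem 1:** *Assume (A1)–(A2), and let $T,\tau>0$.*

*(a) For almost every $t$, almost surely, $p_t$ is absolutely continuous, and*

$$\sigma\,\|p'/p\|\le\tau^{-1/2}+4\vartheta .$$

*(b) With $b^2=\max\{1,2\log(1/\bar G)\}$,*

$$\sigma\,\|\gamma-\gamma^*\|_\wedge\le(4+b)\,\delta ,$$

*where the right side is read as zero if $\bar G=0$.*

*(c) If options have BS prices (A3), then*

$$\sigma\,\|\gamma-\gamma^*\|\le\sqrt3\,\delta .$$

Section 3 shows that the order of $b$ in (b) and the constant in (c) are optimal. When the growth gap vanishes, the theorem gives exact recovery of $\gamma^*$. Otherwise, state dependence, priced variance and priced jumps can distort the slope only as far as their contribution to the growth gap allows.

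This bears directly on the EPK paradox. Write $\gamma^-=\max(-\gamma,0)$, which is nonzero exactly where the kernel slopes upward. If $\theta\ge0$, then $\gamma^-\le|\gamma-\gamma^*|$. Also $\sigma\|\gamma^*\|\le\vartheta$ by (2). Together with (3), this yields the following.

**Corollary 1:** *Assume (A1)–(A2). If $\theta\ge0$, then $\sigma\|\gamma^-\|_\wedge\le(4+b)\delta$. If $\theta\ge0$ and options have BS prices, then*

$$\vartheta^2\ \ge\ \frac{2H_{\mathcal K}}{\tau}+\frac{\sigma^2}{3}\,\|\gamma^-\|^2 . \tag{4}$$

*For BS prices and $\theta$ of arbitrary sign, $\sigma\|\gamma\|\le(1+\sqrt3)\,\vartheta$.*

The first term in (4) is the classical entropy bound. The second is what a market must offer in addition if it is risk averse at every instant and still displays the paradox.

### 2.1 Attainable Pricing Kernels

Under (A3) the SPD is a fixed normal density $q$. Call a market satisfying (A1)–(A3) *steady* if $Y_t$ has the same unconditional $\mathbb P$-density $p$ for all $t$ and $\limsup_{t\to\infty}H(t)/t<\infty$. Then $p$ is the HD and $q/p$ is the population EPK.

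**Theorem 2:** *Let options have BS prices. Let $E$ be a compact interval, and let $\mathcal K$ be continuous and positive on $E$ with $\int_Eq/\mathcal K<1$. There is a steady market with $q/p=\mathcal K$ on $E$ if and only if $\mathcal K$ is absolutely continuous and*

$$\int_E(\mathcal K'/\mathcal K)^2\,dy<\infty .$$

The mass condition only says that $p$ leaves some probability outside $E$. A finite Sharpe ratio thus excludes square-root cusps, but it permits any number of humps and does not imply a second derivative. The markets we construct need not have $\theta\ge0$.

### 2.2 The Exact Cost of Small Premia

The cheapest way to sustain a given shape can be found exactly to first order. Assume (A3) and extend $W$ to negative times. Let $\theta_t=\Theta\{(W_t-W_{t-s})_{s\ge0}\}$ for a square integrable functional $\Theta$. Define its *response* $\eta$ by

$$\eta(Y_0)=\mathsf E^{\mathbb Q}\Big[\int_0^\tau\theta_u\,dW_u\,\Big|\,Y_0\Big].$$

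To interpret $\eta$, let $\Theta$ be bounded and use $\varepsilon\theta$ as the price of risk from time zero onward. Then $L_t=1+\varepsilon\int_0^t\theta\,dW+\mathcal O(\varepsilon^2)$ in $L^2(\mathbb Q)$. Hence, for each fixed $t$, the return $Y_t$ has density $q\{1+\varepsilon\eta+\mathcal O(\varepsilon^2)\}$, with the remainder in $L^2(q)$.

**Theorem 3:** *Let options have BS prices. A function $\eta\in L^2(q)$ with $\int\eta q=0$ is a response if and only if it has a weak derivative in $L^2(q)$. In that case the minimum over all $\Theta$ with response $\eta$ is*

$$\min\mathsf E^{\mathbb Q}\theta_0^2=\frac12\Big\{\frac1\tau\int\eta^2q\,dy+\sigma^2\int(\eta')^2q\,dy\Big\}.$$

To first order, the minimal squared Sharpe ratio is therefore the average of the Hansen–Jagannathan bound and $\sigma^2$ times the mean squared implied risk aversion. For the Hermite polynomial of degree $k$, it is $(k+1)/2$ times the Hansen–Jagannathan bound. For $k=2$ the factor $3/2$ is the familiar efficiency gain from overlapping returns in Lo and MacKinlay (1988).

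### 2.3 Confidence Bands without a Smoothness Assumption

We return to general markets. Let $T=n\tau$ with $n$ an integer, and let $\bar p=T^{-1}\int_0^Tp_t\,dt$ be the average physical density over the sample. Divide a compact interval $E$ into $k$ bins of width $h$. On a bin $D$, let $\hat p=(Th)^{-1}\int_0^T\mathbf 1\{Y_t\in D\}dt$.

**Theorem 4:** *Assume (A1)–(A2), with $\sigma$ known and $\vartheta\le\vartheta_0$. For $0<\alpha<1$ put*

$$I_\alpha=\frac{2(\tau^{-1/2}+4\vartheta_0)^2}{\alpha\sigma^2},\qquad m=\frac{\sqrt{I_\alpha}}2,\qquad x=\log\frac{4k}\alpha .$$

*If $x\le nhm$, then*

$$\mathbb P\Big\{\sup_E|\hat p-\bar p|\le2\sqrt{mx/(nh)}+\sqrt{mI_\alpha h}\Big\}\ge1-\alpha .$$

The choice $h\asymp(\log n/n)^{1/2}$ gives width of order $(\log n/n)^{1/4}$. We do not claim that this width is optimal. The point is that a Sharpe ratio bound replaces both smoothness and mixing conditions. By (1), each derivative of $q_t$ is bounded by the supremum of the corresponding derivative of the $\mathrm N(0,\sigma^2\tau)$ density, so the bias of an SPD estimator can be bounded too. Any band for $q_t$ combines with Theorem 4, by Bonferroni's inequality, into a band for the EPK $q_t/\bar p$.

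## 3 EXAMPLES

The first two examples prove the following statement.

**Proposition 1:** *The constant $\sqrt3$ in Theorem 1(c) cannot be lowered. There are also markets satisfying (A1)–(A2) along which $\bar G\to0$ and $\sigma\|\gamma-\gamma^*\|_\wedge\ge c\,b\,\delta$ for a constant $c>0$.*

### 3.1 Can the Constant Be Improved?

Assume (A3) and let $\theta_u=\cos(\omega u+U)$, with $U$ uniform on $[0,2\pi]$ and known at time zero. Then $\sigma\gamma_t^*=\theta_{t+\tau}$, while $\sigma\gamma_t$ is the average of $\theta$ over $[t,t+\tau]$. With $z=(1-e^{-i\omega\tau})/(i\omega\tau)$,

$$\sigma^2\|\gamma-\gamma^*\|^2=\tfrac12|1-z|^2,\qquad 2G_t/\tau=\tfrac12(1-|z|^2).$$

As $\omega\to0$, we have $|1-z|^2\sim\omega^2\tau^2/4$ and $1-|z|^2\sim\omega^2\tau^2/12$. Letting also $T\to\infty$ gives $\sigma^2\|\gamma-\gamma^*\|^2/\delta^2\to3$. The bound is thus approached by risk aversion that moves in slow cycles.

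### 3.2 Is the Logarithm Needed?

Let $\sigma=\tau=T=1$ and $\theta=0$, so that $\gamma^*=0$. Apart from a deterministic drift, let $J$ consist of jumps of size $-\ell$, arriving at rate 1 under $\mathbb P$ and rate 2 under $\mathbb Q$. If $\Pi$ is the number of jumps in $(t,t+1]$, then $\Lambda_t=e\,2^{-\Pi}$. Observing $Y_t$ amounts to observing $z=\ell\Pi-(W_{t+1}-W_t)$. We let $\ell\to\infty$ and write $\varphi$ for the standard normal density.

Differentiating the two normal mixtures gives $|\gamma_t|=\ell\,|\mathsf E^{\mathbb Q}[\Pi\mid z]-\mathsf E[\Pi\mid z]|$. On $|z-\ell/2|\le1/\ell$, the ratio $v=\varphi(z-\ell)/\varphi(z)$ lies in $[1/e,e]$. The two conditional means are $2v/(1+2v)+o(1)$ and $v/(1+v)+o(1)$, and both densities exceed $c\varphi(\ell/2)$. Hence

$$\|\gamma-\gamma^*\|_\wedge^2\ge c\,\ell\,\varphi(\ell/2).$$

Next, $\mathcal K_t=\mathsf E[1/\Lambda_t\mid z]$. For any positive function $a$ of $z$, the inequality $\log(a\mathcal K_t)\le a\mathcal K_t-1$ gives

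$$G_t\le\mathsf E\{a/\Lambda_t-1-\log(a/\Lambda_t)\}.$$

Take $a=e\,2^{-\hat\Pi}$, where $\hat\Pi$ is the integer nearest to $z/\ell$. Then $a/\Lambda_t=2^j$, where $j$ is the integer nearest to $(W_{t+1}-W_t)/\ell$. It follows that $G_t\le\mathsf E[2^{|j|}\mathbf 1\{j\ne0\}]\le C\varphi(\ell/2)/\ell$. Since $x\log(1/x)$ increases near zero, $b^2\delta^2\le C\ell\varphi(\ell/2)$. This completes the proof of Proposition 1. ■

### 3.3 How Costly Is a Hump?

Assume BS prices and $\theta\ge0$. Suppose that on every date $\log\mathcal K_t$ rises by $a$ across an interval of length $d$ on which $p_t\ge p_*$. The Cauchy–Schwarz inequality gives $\|\gamma^-\|^2\ge p_*a^2/d$, so (4) yields

$$\vartheta^2\ge\sigma^2p_*a^2/(3d).$$

This bound grows as the rise narrows, whereas the contribution of the interval to the variance of the kernel shrinks. For the hypothetical values $\sigma=0.2$, $a=0.3$, $d=0.02$ and $p_*=10$, we obtain an annual $\vartheta\ge0.77$. At a maturity of eight days, the variance of a linear rise on this interval, with $p_t$ near 10, accounts for a Hansen–Jagannathan bound of only about $0.26$.

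## 4 CONCLUSIONS

In markets with an independent Brownian component and finite entropy, the slope of the pricing kernel is restricted on average over dates, although it is free on any single date. The slack in the entropy bound limits how far implied risk aversion can depart from expected instantaneous risk aversion. Under BS option prices the constant in this comparison is sharp, and square integrability of implied risk aversion characterizes the attainable EPKs on a compact interval.

Our assumptions exclude pure local volatility models and volatility without a positive floor, as in the Heston model. Theorems 2 and 3 are proved only for BS option prices. Removing these restrictions remains open.

## 5 APPENDIX

Assumptions:

(A1) $\mathcal F_t=\sigma(W_s:s\le t)\vee\mathcal Z_t$, with the usual augmentation on any finite horizon considered. Under $\mathbb Q$, $W$ is a Brownian motion independent of the filtration $(\mathcal Z_t)_{t\ge0}$. Equation (1) holds with $J$ càdlàg and $(\mathcal Z_t)$-adapted.

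(A2) $\mathbb P$ and $\mathbb Q$ are equivalent on each $\mathcal F_t$, $L_0=1$, and $H(t)<\infty$ for all $t$.

(A3) $J_t-J_0$ is a deterministic multiple of $t$.

To see the scope of (A1), suppose that $dX=v\,dB+d\tilde J$. Here $v\ge\sigma$ and $\tilde J$ are $(\mathcal Z_t)$-adapted, and $B$ is a $\mathbb Q$-Brownian motion independent of $(\mathcal Z_t)$. Add a Brownian motion $B'$, independent of everything under both measures. With $a=\sigma/v$, put

$$dW=a\,dB+\sqrt{1-a^2}\,dB',\qquad dW'=\sqrt{1-a^2}\,dB-a\,dB' .$$

Then $v\,dB=\sigma\,dW+\sqrt{v^2-\sigma^2}\,dW'$, and (A1) holds once $W'$ is included in $(\mathcal Z_t)$. This leaves $p_t$, $q_t$ and $L_t$ unchanged, and $\theta/\sigma$ equals the price of $B$-risk divided by $v$.

We use progressively measurable versions of all conditional laws, and two standard tools.

*Entropy.* Let $\mathcal I_t=\mathcal F_t\vee\sigma(Y_t)$, $\rho_t=\Lambda_t\mathcal K_t(Y_t)$ and $\kappa_t=\mathsf E[\log\rho_t\mid\mathcal I_t]\ge0$, so that $\mathsf E\kappa_t=G_t$. For $\mathcal F_{t+\tau}$-measurable $\xi$, Bayes' formula gives $\mathsf E[\xi\mid\mathcal I_t]=\mathsf E^{\mathbb Q}[\rho_t\xi\mid\mathcal I_t]$. Jensen's inequality applied to $e^\xi/\rho_t$ then yields

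$$\mathsf E[\xi\mid\mathcal I_t]\le\kappa_t+\log\mathsf E^{\mathbb Q}[e^\xi\mid\mathcal I_t]. \tag{5}$$

Write $\Delta_t(\xi)=\mathsf E[\xi\mid\mathcal I_t]-\mathsf E^{\mathbb Q}[\xi\mid\mathcal I_t]$. Suppose that under $\mathbb Q$, given $\mathcal I_t$, the centered $\xi$ is sub-Gaussian with variance proxy $v$. Applying (5) to multiples of $\xi$ and optimizing gives

$$|\Delta_t(\xi)|\le\sqrt{2v\kappa_t}. \tag{6}$$

*Fisher information.* For a density $f$, the quantity $I(f)=\int(f')^2/f$ is the least $I$ such that $(\int\psi'f)^2\le I\int\psi^2f$ for all $\psi\in C_c^\infty$. By Cauchy–Schwarz, the information of a mixture is therefore at most the average information. Moreover,

$$\sup f\le\tfrac12\int|f'|\le\tfrac12\sqrt{I(f)},\qquad\int(f')^2\le I(f)\sup f . \tag{7}$$

### 5.1 Proof of Lemma 1

Let $\mathcal A=\mathcal F_r\vee\mathcal Z_{r+\tau}$ and $k(u,w)=g(u,\sigma w+J_u)$. The function $k$ is $\mathcal A$-measurable, and under $\mathbb Q$ the increments of $W$ after $r$ are independent of $\mathcal A$.

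Put $\hat W_s=W_{r+\tau-s}-W_r$. In the filtration $\mathcal A\vee\sigma(\hat W_v:v\le s)$ this is a $\mathbb Q$-Brownian bridge from $\hat W_0$ to zero. Hence

$$\beta_s=\hat W_s-\hat W_0+\int_0^s\frac{\hat W_v}{\tau-v}\,dv$$

is a Brownian motion. Define $M=-\int_0^\tau k(r+\tau-s,W_{r+\tau-s})\,d\beta_s$. The integrand is bounded, and the initial $\sigma$-field of this filtration contains $\mathcal I_r$. Thus $\exp(\lambda M-\frac12\lambda^2\int g^2du)$ has $\mathbb Q$-mean one given $\mathcal I_r$. By (5),

$$\lambda\,\mathsf EM-\tfrac12\lambda^2\,\mathsf E\int_r^{r+\tau}g^2du\le G_r\quad\text{for all }\lambda\in\mathbb R. \tag{8}$$

We claim that, with all integrals over $[r,r+\tau]$,

$$M=\int k(u,W_u)\,dW_u+\int\partial_wk(u,W_u)\,du-\int k(u,W_u)\frac{W_u-W_r}{u-r}\,du. \tag{9}$$

First suppose that $k$ is piecewise constant in $u$. Then $-\int k\,d\hat W$ is the limit of Riemann sums against $W$ evaluated at right endpoints. These differ in the limit from the Itô sums by the covariation $\int\partial_wk\,du$, which gives (9).

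For general $k$, average it in $u$ over dyadic intervals. The averages and their $w$-derivatives are uniformly bounded and converge for almost every $(u,w)$. Since $W_u$ has a density given $\mathcal A$, every term in (9) converges in $L^2(\mathbb Q)$. This proves the claim.

Under $\mathbb P$, the first integral in (9) has mean $\mathsf E\int\theta_ug\,du$. The last is integrable because (2) gives $\mathsf E(W_u-W_r)^2\le C(u-r)$. Finally, $\partial_wk=\sigma\partial_xg$. Optimizing (8) over $\lambda$ proves the lemma. ■

### 5.2 Proof of Theorem 1

*Step 1: averaging over starting dates.* Let $f_t(y)$ be a finite sum of terms $a_t\psi(y)$, where $\psi\in C_c^\infty$ and $a$ is bounded, progressively measurable and zero outside $[0,T]$. Such functions are dense for $\|\cdot\|$ among progressively measurable random functions. For $r\in[0,T+\tau]$, apply Lemma 1 to

$$g(u,x)=w(u-r)\,f_{u-\tau}(x-X_{u-\tau}),\qquad w(s)=2s/\tau^2,$$

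with $g=0$ for $u<\tau$. This function is $\mathcal F_r$-measurable because $u-\tau\le r$.

Integrate the expression inside the absolute value in Lemma 1 over $r$, and substitute $t=u-\tau$. For each $t\in[0,T]$, the variable $r$ runs through all of $[t,t+\tau]$. We have $\int_0^\tau w=1$ and $\int_0^\tau w^2=4/(3\tau)$. Lemma 1 and the Cauchy–Schwarz inequality in $r$ therefore give

$$\left|\frac1T\int_0^T\mathsf E\big\{(\theta_{t+\tau}-B_t)f_t(Y_t)+\sigma f_t'(Y_t)\big\}dt\right|\le\frac{2\delta}{\sqrt3}\,\|f\|, \tag{10}$$

where

$$B_t=\frac2{\tau^2}\int_t^{t+\tau}(W_{t+\tau}-W_r)\,dr .$$

*Step 2: existence of the derivative.* By (2), $\theta_{t+\tau}$ and $B_t$ are square integrable for $dt\otimes\mathbb P$. Hence (10) shows that $f\mapsto T^{-1}\int\mathsf Ef_t'(Y_t)\,dt$ is bounded for $\|\cdot\|$. By the Riesz theorem it equals $-T^{-1}\int\mathsf E(f_ts_t)(Y_t)\,dt$ for some $s$ with $\|s\|<\infty$.

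Let $a$ be arbitrary and let $\psi$ run through a countable dense family. It follows that, for almost every $(t,\omega)$, $p_t$ has the integrable weak derivative $s_tp_t$. So $p_t$ is absolutely continuous, and (10) becomes

$$\|e\|\le\frac{2\delta}{\sqrt3},\qquad e_t(Y_t)\stackrel{\rm def}=\sigma\frac{p_t'}{p_t}(Y_t)+\mathsf E[B_t\mid\mathcal I_t]-\sigma\gamma_t^*(Y_t). \tag{11}$$

*Step 3: subtracting the risk-neutral score.* Put $\zeta_t=(W_{t+\tau}-W_t)/\sqrt\tau$. Then $B_t=\zeta_t/\sqrt\tau+R_t$, where $R_t$ is $-2/\tau^2$ times the integral of the Brownian bridge of $W$ over $[t,t+\tau]$. That integral has $\mathbb Q$-variance $\tau^3/12$. Hence, under $\mathbb Q$, $R_t$ is $\mathrm N\{0,1/(3\tau)\}$ and independent of $\mathcal I_t$. By (6),

$$\|\Delta(R)\|\le\delta/\sqrt3 . \tag{12}$$

Gaussian integration by parts in $\zeta_t$, with $J$ held fixed, gives $\sigma(q_t'/q_t)(Y_t)=-\mathsf E^{\mathbb Q}[\zeta_t\mid\mathcal I_t]/\sqrt\tau$. Combining this with the definition of $e$,

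$$\sigma(\gamma_t-\gamma_t^*)(Y_t)=e_t(Y_t)-\Delta_t(R_t)-\Delta_t(\zeta_t)/\sqrt\tau . \tag{13}$$

Under (A3), $\zeta_t$ is $\mathcal I_t$-measurable and the last term vanishes. Then (11)–(13) prove (c).

*Step 4: proof of (a).* The variable $\zeta_t/\sqrt\tau$ is the sum of the average of $\theta$ over $[t,t+\tau]$ and a variable that is $\mathrm N(0,1/\tau)$ under $\mathbb P$. By (2), its root mean square over $[0,T]$ is at most $\vartheta+\tau^{-1/2}$. Also $\sigma\|\gamma^*\|\le\vartheta$ and $\delta\le\vartheta$. Now (11) and (12) give $\sigma\|p'/p\|\le\tau^{-1/2}+(2+\sqrt3)\vartheta$.

*Step 5: proof of (b).* If $\bar G=0$, then $\rho_t=1$ for almost every $t$, and every term on the right of (13) vanishes.

Otherwise, write $\zeta_t$ as its truncation to $[-b,b]$ plus a remainder of absolute value $\chi_t=(|\zeta_t|-b)_+$. By Hoeffding's lemma, the truncation has variance proxy $b^2$. Put $\epsilon_t=\mathsf E^{\mathbb Q}[\exp(\chi_t^2/2)\mid\mathcal I_t]-1$. Then $\mathsf E^{\mathbb Q}[\chi_t^2\mid\mathcal I_t]\le2\epsilon_t$, and (5) gives $\mathsf E[\chi_t^2\mid\mathcal I_t]\le2\kappa_t+2\epsilon_t$. With (6),

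$$|\Delta_t(\zeta_t)|\le b\sqrt{2\kappa_t}+\sqrt{2\kappa_t+2\epsilon_t}+\sqrt{2\epsilon_t}.$$

Since $\min(p_t,q_t)\le p_t$, the weighted average of $\kappa_t$ is at most $\bar G$. Since $\min(p_t,q_t)\le q_t$, and $\zeta_t$ is standard normal under $\mathbb Q$ given $\mathcal F_t$, the weighted average of $\epsilon_t$ is at most

$$2\varphi(b)\int_0^\infty e^{-bx}(1-e^{-x^2/2})\,dx\le\frac{2\varphi(b)}{b^3}\le0.8\,\bar G .$$

Minkowski's inequality gives $\|\Delta(\zeta)\|_\wedge/\sqrt\tau\le(b+\sqrt{1.8}+\sqrt{0.8})\,\delta$. The other two terms of (13) contribute at most $\sqrt3\,\delta$, and $\sqrt3+\sqrt{1.8}+\sqrt{0.8}<4$. ■

### 5.3 Proof of Theorem 2

After rescaling and centering, $\sigma=\tau=1$, $Y_t=W_{t+1}-W_t$ and $q=\varphi$. Let $\mathbb H$ be the Sobolev space on $E$ with norm $\|v\|_{\mathbb H}^2=\int_E\{v^2+(v')^2\}$. As $\mathcal K$ is continuous and positive, the condition in the theorem is equivalent to $q/\mathcal K\in\mathbb H$.

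*Necessity.* In a steady market, $p$ is a mixture of the densities $p_t$, $0\le t\le T$. Theorem 1(a) gives $I(p)<\infty$, and (7) gives $p|_E\in\mathbb H$.

*Sufficiency.* Let $\mathcal C\subset\mathbb H$ be the set of restrictions to $E$ of HDs of steady markets. It is convex, because one may choose between two markets by a coin toss observed at time zero. We must show that $\mathcal C$ contains the open set

$$\mathcal U=\Big\{v\in\mathbb H:\ \min_Ev>0,\ \int_Ev<1\Big\}.$$

Steps 1–3 show that $\mathcal C$ has an interior point, and Step 4 that $\mathcal U\subset\overline{\mathcal C}$. A convex set with nonempty interior has the same interior as its closure, so $\mathcal U\subset\mathcal C$ follows.

Let $\mathbb W$ be two-sided Wiener measure, with expectation $\mathsf E^{\mathbb W}$ and $L^j$ norms $\|\cdot\|_j$. Constants $c,C$ depend only on $E$. For a bounded measurable $g$ vanishing outside $E$, define

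$$\|g\|_*=\sup_{\|v\|_{\mathbb H}\le1}\int_Egv,\qquad A_g=\int_{-1}^2\Big\{g(Y_s)-\int g\varphi\Big\}ds .$$

Let $\bar A_g$ be the conditional expectation of $A_g$ given the increments of $W$ on $[0,2]$.

*Step 1: $\|\bar A_g\|_2\ge c\|g\|_*$.* Expand $g=\sum_kg_kh_k$ in the orthonormal Hermite polynomials. Different degrees lie in orthogonal Wiener chaoses. For $k\ge1$, the conditional expectations of $h_k(Y_s)$ and $h_k(Y_{s'})$ have covariance $|[s,s+1]\cap[s',s'+1]\cap[0,2]|^k\ge0$. Keeping only $s,s'\in[0,1]$,

$$\|\bar A_g\|_2^2\ge\sum_{k\ge1}\frac{2g_k^2}{k+2}.$$

Any $v$ with $\|v\|_{\mathbb H}\le1$ extends to a function on $\mathbb R$ with integral zero, support in a fixed compact set and Sobolev norm at most $C$. The Hermite coefficients $v_k$ of $v/\varphi$ satisfy $v_0=0$ and

$$\sum_k(k+1)v_k^2=\int\big[(v/\varphi)^2+\{(v/\varphi)'\}^2\big]\varphi\le C.$$

Hence $\int_Egv=\sum_{k\ge1}g_kv_k\le C\|\bar A_g\|_2$.

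*Step 2: $\|\bar A_g\|_4\le C\|g\|_*$.* Let $D$ be an event determined by the increments on $[-1,3]$, with $\mathbb W(D)=e^{-d}>0$. Consider the market that starts at time $-1$ with trivial information and has physical measure $\frac12\mathbb W+\frac12\mathbb W(\cdot\mid D)$. It satisfies (A1)–(A2), with entropy at most $d$.

Let $f$ be the average over $s\in[-1,2]$ of the unconditional densities of $Y_s$ in this market. Theorem 1(a) gives $I(f)\le C(1+d)$, and (7) then gives $\|f\|_{\mathbb H}\le C(1+d)$. Therefore

$$|\mathsf E^{\mathbb W}[A_g\mid D]|=6\Big|\int_Eg(f-\varphi)\Big|\le C\|g\|_*(1+d).$$

Taking $D=\{\pm A_g>x\}$ yields $\mathbb W(|A_g|>x)\le2\exp\{1-x/(C\|g\|_*)\}$. Thus $\|\bar A_g\|_4\le\|A_g\|_4\le C\|g\|_*$.

*Step 3: $\varphi$ is an interior point of $\mathcal C$.* Hölder's inequality gives $\|\bar A_g\|_2\le\|\bar A_g\|_1^{1/3}\|\bar A_g\|_4^{2/3}$. Steps 1 and 2 therefore imply $\|\bar A_g\|_1\ge c\|g\|_*$.

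For $v\in\mathbb H$, the map $\bar A_g\mapsto3\int_Egv$ is thus a well-defined linear functional on a subspace of $L^1$, of norm at most $C\|v\|_{\mathbb H}$. By the Hahn–Banach theorem there is a function $F$ of the increments on $[0,2]$ with $|F|\le C\|v\|_{\mathbb H}$ and

$$\mathsf E^{\mathbb W}[FA_g]=\mathsf E^{\mathbb W}[F\bar A_g]=3\int_Egv\quad\text{for all }g. \tag{14}$$

Since $A_g$ has mean zero, we may center $F$. For $\|v\|_{\mathbb H}$ small enough, $|F|\le\frac12$.

We now construct the market. Let $U$ be uniform on $[0,3]$. Under $\mathbb P$, given $U$, let the increments of $W$ on the blocks $[U+3j,U+3j+3]$, $j\in\mathbb Z$, be independent. On each block give them density $1+F$ relative to Wiener measure, with $F$ applied to the first two time units. Let $\mathcal F_0$ consist of $U$ and the past of $W$. Let $\mathbb Q$ agree with $\mathbb P$ on $\mathcal F_0$ and continue $W$ as an independent Brownian motion.

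Each block that meets $[0,t]$ contributes a factor in $[1/3,3]$ to $L_t$. Hence (A1)–(A3) hold and $H(t)\le(t+2)\log3$. A window of length one overlaps the first two time units of at most one block. Its starting point relative to that block is uniform on $[-1,2]$. So the law of $Y_t$ does not depend on $t$, and by (14),

$$\mathsf Eg(Y_t)=\int g\varphi+\tfrac13\mathsf E^{\mathbb W}[FA_g]=\int_Eg(\varphi+v).$$

Thus $\varphi+v\in\mathcal C$ for all sufficiently small $v$.

*Step 4: $\mathcal U\subset\overline{\mathcal C}$.* Any $v\in\mathcal U$ extends to a compactly supported probability density $\tilde v$ with a square integrable weak derivative. Draw $\mu$ from $\tilde v$ at time zero. Under $\mathbb P$, let $W_t=\mu t+V_t-V_0$. Here $V$ is an independent stationary Ornstein–Uhlenbeck process with unit volatility and mean reversion $\lambda$, and $V_0$ is known at time zero.

Then $\theta_t=\mu-\lambda V_t$ and $2H(t)/t=\mathsf E\mu^2+\lambda/2$. This market is steady, with HD equal to the convolution of $\tilde v$ and $\mathrm N\{0,(1-e^{-\lambda})/\lambda\}$. As $\lambda\to\infty$, its restriction to $E$ converges to $v$ in $\mathbb H$. ■

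### 5.4 Proof of Theorem 3

Normalize as in Section 5.3, and take all expectations under $\mathbb Q$. For $k\ge1$ put $u_k(s,x)=\sqrt k\,s^{(k-1)/2}h_{k-1}(x/\sqrt s)$. Itô's formula gives $h_k(Y_0)=\int_0^1u_k(s,W_s-W_0)\,dW_s$. By the Itô isometry and stationarity, the $k$th Hermite coefficient of the response is

$$\eta_k=\int_0^1\mathsf E^{\mathbb Q}[\theta_s\,u_k(s,W_s-W_0)]\,ds=\mathsf E^{\mathbb Q}[\theta_0\Gamma_k],\qquad\Gamma_k=\int_0^1u_k(s,W_0-W_{-s})\,ds .$$

The $\Gamma_k$ lie in different Wiener chaoses and are therefore orthogonal. Moreover,

$$\mathsf E^{\mathbb Q}\Gamma_k^2=k\int_0^1\!\!\int_0^1\min(s,s')^{k-1}ds\,ds'=\frac2{k+1}.$$

Bessel's inequality gives $\mathsf E^{\mathbb Q}\theta_0^2\ge\frac12\sum_k(k+1)\eta_k^2$. Conversely, if this sum is finite, then $\theta_0=\frac12\sum_k(k+1)\eta_k\Gamma_k$ has response $\eta$ and attains equality.

Finally, $\sum_k\eta_k^2=\int\eta^2\varphi$. The sum $\sum_kk\eta_k^2$ is finite exactly when $\eta$ has a weak derivative in $L^2(\varphi)$, and it then equals $\int(\eta')^2\varphi$. Undoing the normalization gives the formula. ■

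### 5.5 Proof of Theorem 4

By Theorem 1(a), Markov's inequality and the mixture property of $I$, we have $I(\bar p)\le I_\alpha$ with probability at least $1-\alpha/2$. On this event (7) gives $\bar p\le m$. It also gives $|\bar p(y)-\bar p(y')|\le\sqrt{mI_\alpha h}$ for $y,y'$ in the same bin.

Fix a bin $D$ and $s\in[0,\tau)$. For $0\le j<n$, put $\xi_j=\mathbf 1\{Y_{s+j\tau}\in D\}$ and $\pi_j=\int_Dp_{s+j\tau}$. For $|\lambda|\le1$ we have $e^\lambda-1-\lambda\le\lambda^2$, so successive conditioning gives

$$\mathsf E\exp\Big\{\lambda\sum_j(\xi_j-\pi_j)-\lambda^2\sum_j\pi_j\Big\}\le1 .$$

Average the exponent over $s$ and apply Jensen's inequality. With $\hat p_D$ the value of $\hat p$ on $D$ and $\bar p_D$ the mean of $\bar p$ on $D$,

$$\mathsf E\exp\big[nh\{\lambda(\hat p_D-\bar p_D)-\lambda^2\bar p_D\}\big]\le1 .$$

Take $\lambda=\pm\sqrt{x/(nhm)}$. Outside an event of probability at most $2ke^{-x}=\alpha/2$, every bin satisfies $|\hat p_D-\bar p_D|\le|\lambda|\bar p_D+x/(|\lambda|nh)$. When $\bar p\le m$, this is at most $2\sqrt{mx/(nh)}$. Adding the variation within a bin completes the proof. ■

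## REFERENCES

Aït-Sahalia, Y., and A. W. Lo. 2000. Nonparametric Risk Management and Implied Risk Aversion. *Journal of Econometrics* 94: 9–51.

Alvarez, F., and U. J. Jermann. 2005. Using Asset Prices to Measure the Persistence of the Marginal Utility of Wealth. *Econometrica* 73: 1977–2016.

Backus, D., M. Chernov, and S. Zin. 2014. Sources of Entropy in Representative Agent Models. *Journal of Finance* 69: 51–99.

Bansal, R., and B. N. Lehmann. 1997. Growth-Optimal Portfolio Restrictions on Asset Pricing Models. *Macroeconomic Dynamics* 1: 333–354.

Beare, B. K., and L. D. W. Schmidt. 2016. An Empirical Test of Pricing Kernel Monotonicity. *Journal of Applied Econometrics* 31: 338–356.

Bogachev, V. I., and M. Röckner. 1995. Regularity of Invariant Measures on Finite and Infinite Dimensional Spaces and Applications. *Journal of Functional Analysis* 133: 168–223.

Cattiaux, P., G. Conforti, I. Gentil, and C. Léonard. 2023. Time Reversal of Diffusion Processes under a Finite Entropy Condition. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 59: 1844–1881.

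Chabi-Yo, F., R. Garcia, and E. Renault. 2008. State Dependence Can Explain the Risk Aversion Puzzle. *Review of Financial Studies* 21: 973–1011.

Christoffersen, P., S. Heston, and K. Jacobs. 2013. Capturing Option Anomalies with a Variance-Dependent Pricing Kernel. *Review of Financial Studies* 26: 1963–2006.

Dalderop, J., and O. Linton. 2026. Estimating a Conditional Density Ratio Model for Asset Returns and Option Demand. *Journal of Econometrics* 254: 106191.

Föllmer, H. 1985. An Entropy Approach to the Time Reversal of Diffusion Processes. *Lecture Notes in Control and Information Sciences* 69: 156–163.

Föllmer, H. 1986. Time Reversal on Wiener Space. *Lecture Notes in Mathematics* 1158: 119–129.

Hansen, L. P., and R. Jagannathan. 1991. Implications of Security Market Data for Models of Dynamic Economies. *Journal of Political Economy* 99: 225–262.

Härdle, W. K., Y. Okhrin, and W. Wang. 2015. Uniform Confidence Bands for Pricing Kernels. *Journal of Financial Econometrics* 13: 376–413.

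He, H., and H. Leland. 1993. On Equilibrium Asset Price Processes. *Review of Financial Studies* 6: 593–617.

Jackwerth, J. 2000. Recovering Risk Aversion from Option Prices and Realized Returns. *Review of Financial Studies* 13: 433–451.

Linn, M., S. Shive, and T. Shumway. 2018. Pricing Kernel Monotonicity and Conditional Information. *Review of Financial Studies* 31: 493–531.

Lo, A. W., and A. C. MacKinlay. 1988. Stock Market Prices Do Not Follow Random Walks: Evidence from a Simple Specification Test. *Review of Financial Studies* 1: 41–66.

Lyons, T. J., and W. Zheng. 1988. A Crossing Estimate for the Canonical Process on a Dirichlet Space and a Tightness Result. *Astérisque* 157–158: 249–271.
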